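# Collaborative Machine Learning Markets with Replication-Robust Payments for Every Monotone Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study markets in which parties pool training data, pay for the models they receive, and are paid for the data they supply. Ohrimenko, Tople and Tschiatschek (2019) gave a market in which one exact replica does not help its owner, provided that model performance is supermodular. We give a market that is robust for every monotone performance measure. A party may use any number of identities, copy, split or withhold its data, and add fake validation tasks. The payments are balanced, symmetric and individually rational, and they use no information about who owns an identity. Among robust rules that price a seller's data by comparing it with the buyer's, in a sense we make precise, ours makes every payment as large as possible. We also show that a linear rule with this guarantee cannot transfer any money, and that payments of the size of ours require exponentially many model evaluations.

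## 1 Introduction

Organizations with related prediction problems can train better models together than apart. A market supports this by charging each participant for its improved model and paying it for the use of its data. Data and accounts are both cheap to copy, however. If several accounts earn more than one, the market rewards the creation of accounts instead of the collection of data.

Ohrimenko, Tople and Tschiatschek (2019), henceforth OTT, address this by making every seller also a buyer. Their main theorems give balanced, symmetric, replication-robust markets for a single validation task and for multiple tasks. They assume that the gain from data is monotone and supermodular, which excludes diminishing returns. Their attacker adds one identity, with an exact copy of its data and its task.

Later work relaxes parts of this model. Han et al. (2022) allow any number of exact replicas when the gain is submodular. Burnat and Davidson (2026) also treat splitting and near-duplicates, with an exact guarantee when evidence such as provenance lets the market cluster the manipulated submissions correctly. Both papers concern sellers only. In a collaborative market an attacker can also use its identities to lower what it pays as a buyer.

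We obtain robustness on both sides of the market from monotonicity alone. The construction has two components. First, a buyer pays for the *advantage* of a seller's data over its own, instead of for the seller's marginal contribution. Splitting the buyer's data can only increase this advantage. Second, the advantage is averaged over coalitions in the least favorable of a family of ways, one for each partition of the other participants. Whatever identities a seller creates, the family contains averages under which their advantages telescope.

Refunding every fee is also robust, so the size of the payments matters. Our contributions are as follows.

1. *Payment division.* We give one rule that is robust to arbitrary replication attacks for all monotone gains, with a single task (Theorem 1) or multiple tasks (Theorem 2). With a single task, it pays strictly more for better data.
2. *Optimality.* The rule makes the largest payments of any robust comparison rule. Among all robust rules, it has the best worst-case guarantee on what a party without data must pay (Theorem 3).
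3. *Limits.* No nonzero linear rule has the same guarantee (Theorem 4), and exponentially many model evaluations are necessary (Theorem 5).
4. *Explicit payoffs.* For additive gains with a single task, our net payoffs are almost twice those of OTT. For standard learning curves they are sums of differences of Banzhaf values (§6).

A change of rule is unavoidable. In §6 we show that the OTT rule fails if either its assumption on the gain or its restriction on the attack is dropped. Proofs of the theorems and propositions are in the appendix.

## 2 Background and Notation

**Machine Learning Models and Evaluation.** Let $N$ be a set of $M$ parties, each with training data and a validation task. For $S\subseteq N$, the *gain* $g_j(S)\in[0,1]$ is the performance on the task of party $j$ of a model trained on the pooled data of $S$. We write $S+i=S\cup\{i\}$, $S-i=S\setminus\{i\}$, $g(i)=g(\{i\})$ and $x^+=\max(x,0)$. Party $j$ is *without data* if $g_l(S+j)=g_l(S)$ for all $l$ and $S$.

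**Properties of the Gain.** All gains in this paper are *monotone*: $g(S)\le g(T)$ whenever $S\subseteq T$. This holds for any learner if the market trains on the best subset of the pooled points. A set function is *supermodular* if $g(S+i)-g(S)$ is nondecreasing in $S\not\ni i$, and *submodular* if it is nonincreasing. We assume neither property.

**Shapley and Banzhaf Values.** For a finite set $B$, define a distribution on its subsets by

$$\sigma_B(R)=\frac{1}{(|B|+1)\binom{|B|}{|R|}}=\int_0^1p^{|R|}(1-p)^{|B|-|R|}\,dp .$$

This is the law of the predecessors of an extra element $r$ in a uniformly random ordering of $B+r$. Equivalently, one draws $p$ uniformly from $[0,1]$ and includes each element independently with probability $p$ (Owen 1972).

The Shapley value $\mathrm{Sh}_i(g)$ is the mean of $g(S+i)-g(S)$ for $S\sim\sigma_{N-i}$ (Shapley 1953). The Banzhaf value $\mathrm{Bz}_i(g)$ is the same mean for a uniformly random $S\subseteq N-i$.

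## 3 A Collaborative Marketplace

We keep the protocol of OTT. Party $i$ deposits $1-g_i(i)$ and receives a model that improves its performance by

$$a_i=g_i(N)-g_i(i).$$

The market keeps $a_i$, returns the rest of the deposit, and pays a reward $b_i$. We work with the net payoff $t_i=b_i-a_i$.

**Definition 1 (Market).** A *market* is a finite set $N$ with monotone gains $g_j:2^N\to[0,1]$ for $j\in N$. It is *single-task* if all $g_j$ equal one function $g$. A *payment rule* assigns net payoffs $(t_i)_{i\in N}$ to every market. A *single-task rule* does so for single-task markets only.

In this notation, the single-task rule of OTT is

$$t_i=\frac{\mathrm{Sh}_i(v)}{v(N)}\sum_{j\in N}a_j-a_i,\qquad v(S)=g(S)+\sum_{j\in S}\bigl(g(S)-g(j)\bigr).\tag{1}$$

### 3.1 Desired Properties

**Revenue division and payment.** We call a rule *admissible* if it has three properties.

- *Balance:* $\sum_i t_i=0$.
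- *Symmetry:* renaming the parties renames their payoffs.
- *Individual rationality:* $t_i\ge-a_i$, that is, $b_i\ge0$.

These imply the balance, symmetry and zero-element-buyer properties of OTT.

**Robustness to replication.** Suppose party $i$ replaces itself by a nonempty finite set $I$ of identities, and let $O=N-i$. A gain $g'$ on $O\cup I$ *refines* a gain $g$ on $N$ if

$$g'(S)=g(S)\quad\text{and}\quad g'(S\cup I)\le g(S+i)\qquad\text{for all }S\subseteq O.\tag{2}$$

Thus the honest parties are unchanged, and the identities together are worth no more than their owner.

**Definition 2 (Attack and robustness).** An *attack* by $i$ is a market on $O\cup I$ in which $g'_j$ refines $g_j$ for every $j\in O$, and $g'_r$ refines $g_i$ for at least one $r\in I$. We say that such an $r$ *carries the task* of $i$. A rule is *robust* if the payoffs $t'$ under every attack satisfy

$$\sum_{r\in I}t'_r\le t_i .$$

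For single-task rules, both markets are required to be single-task.

The attack of OTT is the case of two identities with identical data and tasks. Definition 2 also allows any number of identities holding arbitrary, possibly overlapping, subsets of the data. Here we assume, as OTT do, that duplicates do not change a model. Perturbed or synthetic copies are covered whenever the gains remain monotone and satisfy (2).

One identity submits the true task in order to obtain its model, and the others may submit any tasks. By (2), that model is no better than the honest one. Robustness therefore means that submitting all data under one name is optimal.

Conversely, every attack can be realized with subsets of a dataset. Give each identity its own point, and let $i$ withhold one further point whose presence raises each refined gain to $g(S+i)$. Our negative results therefore need no synthetic data.

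**Threshold markets.** The following single-task markets will serve as examples. The market $H_{\tau,q}$ has $\tau$ *holders* and $z\ge1$ parties without data. The gain of a coalition is $1$ if it contains at least $q$ holders, and $0$ otherwise. There are three basic attacks:

- copying one holder turns $H_{\tau,1}$ into $H_{\tau+1,1}$;
- splitting one holder into two complementary halves turns $H_{\tau,\tau}$ into $H_{\tau+1,\tau+1}$;
- splitting the only holder into three parts, any two of which suffice, turns $H_{1,1}$ into $H_{3,2}$.

## 4 Market Instantiations

**Advantage.** The advantage of seller $i$ over buyer $j$ is

$$D_{ij}(S)=g_j(S+i)-g_j(S+j),\qquad S\subseteq N\setminus\{i,j\}.$$

It measures how the buyer's model changes when the buyer's data is replaced by the seller's.

**Lower Average.** For a partition $\Pi$ of a finite set $U$, let

$$\nu_\Pi(S)=\prod_{B\in\Pi}\sigma_B(S\cap B),\qquad S\subseteq U.$$

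Under $\nu_\Pi$, each block draws its own uniform inclusion probability. The *lower average* of $h:2^U\to\mathbb R$ is

$$\Phi(h)=\min_{\Pi}\ \mathbb E_{S\sim\nu_\Pi}\,h(S).$$

For $U=\emptyset$ this is $h(\emptyset)$. The partition with one block gives the Shapley weights, and the partition into singletons gives the Banzhaf weights.

**Payment Division.** Buyer $j$ pays seller $i$ the lower average of the positive part of the advantage:

$$P_{j\to i}=\Phi(D_{ij}^+),\qquad t_i=\sum_{j\ne i}\bigl(P_{j\to i}-P_{i\to j}\bigr).\tag{3}$$

The reward in the protocol is $b_i=a_i+t_i$. Like exact evaluation of (1), the rule uses the gains of at most $2^M$ coalitions per task.

### 4.1 Single Validation Task

With one task we have $D_{ji}=-D_{ij}$, so money moves toward the party whose data compares better.

The robustness proof treats each honest party separately. We first show that the attacker's identities together collect no more from that party than their owner did. We then show that each identity pays that party at least what its owner paid.

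**Theorem 1.** *On single-task markets with arbitrary monotone gains, rule (3) is admissible and robust. An attack by $i$ with $k$ identities satisfies*

$$\sum_{r\in I}t'_r\le t_i-(k-1)\sum_{j\ne i}P_{i\to j}.$$

*Moreover, if $g(S+i)\ge g(S+j)$ for all $S\subseteq N\setminus\{i,j\}$, then $t_i\ge t_j$. If one of these inequalities is strict, then $t_i>t_j$.*

### 4.2 Multiple Validation Tasks

An identity can now avoid its fee by submitting a trivial task, so fees cannot be relied on to deter replicas. Our bound on the attacker's income does not use them. The guarantee also extends to duplicates that improve a model slightly.

**Theorem 2.** *On all markets with monotone gains, rule (3) is admissible and robust. If the inequality in (2) is relaxed to $g'(S\cup I)\le g(S+i)+\varepsilon$, where $\varepsilon\ge0$, then*

$$\sum_{r\in I}t'_r\le t_i+2(M-1)\varepsilon,$$

*whatever the number of identities.*

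## 5 Limits of Robust Markets

**Size of the Payments.** A *comparison rule* has the form

$$t_i=\sum_{j\ne i}\bigl(\Psi(D_{ij})-\Psi(D_{ji})\bigr).$$

Here the price $\Psi$ is defined on real functions on the subsets of finite sets, and satisfies the following conditions.

- **(C1)** It is unchanged by renaming elements, or by adding an element on which the function does not depend.
- **(C2)** It is nonnegative and nondecreasing.
- **(C3)** For $h,h'\ge0$ and $c\ge0$, we have $\Psi(ch)=c\Psi(h)$ and $\Psi(h+h')\ge\Psi(h)+\Psi(h')$.

Condition (C3) weakens the usual linearity axiom. Rule (3) is the comparison rule with $\Psi(D)=\Phi(D^+)$.

**Theorem 3.**

*(a) If a comparison rule is individually rational and robust, even on single-task markets only, then $\Psi(D)\le\Phi(D^+)$ for every $D$.*

*(b) Let $M\ge2$ and $\rho_M=(M-1)/2^{M-2}$. Under rule (3), a party $j$ without data pays each other party $i$ at least $\rho_M\,\mathrm{Sh}_i(g_j)$, and $t_j\le-\rho_Ma_j$. No admissible robust rule of any form guarantees the last inequality with a larger constant.*

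Part (a) holds payment by payment in every market. The small constant in (b) is attained when all sellers are perfect substitutes. For additive gains, a party without data pays all of $a_j$.

**Linear Rules.** A single-task rule is *linear* if, for each $N$, every $t_i$ is a fixed linear combination of the values $g(S)$. This covers any scheme in which buyers pay sellers unnormalized Shapley, Banzhaf or leave-one-out values of a characteristic function that is linear in $g$.

**Theorem 4.** *The only linear single-task rule that is balanced, symmetric and robust is $t\equiv0$.*

The proof uses both sides of the market. To deter sellers, the total weight of a linear rule must decay exponentially with the number of participants. A buyer can then make its bill vanish by adding empty identities.

**The Buyer's Own Data.** Under (3), a buyer whose data is always at least as good as any seller's pays nothing, even if it benefits from the market. Some discount of this kind is forced on every rule.

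**Proposition 1.** *Consider a market with $g_l\equiv0$ for all $l\ne j$ and $g_j(N-j)\le g_j(j)$. Every rule that is admissible and robust on all markets gives $t=0$ there, however large $a_j$ is.*

**Number of Model Evaluations.** Shapley values can be estimated by sampling. This is not possible for robust payments of comparable size, even if robustness is required only in expectation.

For integers $m\ge2$ and $d\ge1$, let $n=md$ and $M=8n$. Consider the single-task market with $g(S)=\sum_{i\in S}x_i$ in which $2n$ *small* parties have $x_i=1/(4n)$, $m$ *large* parties have $x_i=1/(2m)$, and the rest have $x_i=0$.

**Theorem 5.** *Suppose an admissible robust single-task rule is the expected output of a randomized algorithm. Suppose that on markets with $M$ parties the algorithm evaluates the gain at most $Q$ times, and always outputs balanced payoffs that are at least $-1$. Then the payoff $c$ of a small party in the market above satisfies*

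$$c\le\frac{8}{m+1}+32\,Q\,e^{-M/(16m^2)}.$$

Rule (3) gives $c=1$ and the OTT rule gives $c>1/2$ (see §6). Taking $m=31$ shows that $c\ge1/2$ requires $Q=e^{\Omega(M)}$.

## 6 Payoffs in Example Markets

**Effect of Replication.** Take threshold markets with $\tau\ge2$ holders and one party $j$ without data.

In $H_{\tau,1}$ we have $\sum_la_l=1$, $v(N)=2$ and $\mathrm{Sh}_j(v)=\tau/(\tau+1)$. By balance and symmetry, rule (1) gives each holder $(\tau+2)/(2\tau(\tau+1))$.

In $H_{\tau,\tau}$ we have $\sum_la_l=\tau+1$, $v(N)=\tau+2$ and $\mathrm{Sh}_j(v)=1/(\tau+1)$. Rule (1) gives each holder $(\tau+1)/(\tau(\tau+2))$.

In both markets, rule (3) gives each holder $\min_\Pi\prod_{B\in\Pi}(|B|+1)^{-1}=2^{1-\tau}$, where $\Pi$ ranges over partitions of the other holders. The attacker's total payoff therefore changes as follows.

| Attack | Gain | OTT rule (1) | Rule (3) |
|---|---|---|---|
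| One exact copy, $H_{2,1}\to H_{3,1}$ | submodular | $1/3\to5/12$ | $1/2\to1/2$ |
| One split, $H_{2,2}\to H_{3,3}$ | supermodular | $3/8\to8/15$ | $1/2\to1/2$ |

**Additive Gains.** Let $g(S)=\sum_{i\in S}x_i$ with $g(N)>0$. Then $D_{ij}$ is the constant $x_i-x_j$, and rule (3) gives $t_i=Mx_i-g(N)$.

For rule (1) we have $v(S)=|S|g(S)$ and $\mathrm{Sh}_i(v)=(Mx_i+g(N))/2$, so $t_i=\frac{M+1}{2M}(Mx_i-g(N))$. Our payoffs are those of OTT multiplied by $2M/(M+1)$.

**Learning Curves.** Suppose performance depends on the total amount of data.

**Proposition 2.** *Let $g(S)=f(\sum_{i\in S}x_i)$, where $x_i\ge0$ and $f$ is nondecreasing and continuously differentiable. Then rule (3) gives*

$$t_i=\sum_{j}\bigl(\mathrm{Bz}_i(g)-\mathrm{Bz}_j(g)\bigr)\ \text{ if $f'$ is convex},\qquad t_i=\sum_{j}\bigl(\mathrm{Sh}_i(g)-\mathrm{Sh}_j(g)\bigr)\ \text{ if $f'$ is concave}.$$

The first case includes $f(x)=1-(1+x)^{-\alpha}$ for $\alpha>0$, and $f(x)=1-e^{-x}$.

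## 7 Related Work

**Replication in machine learning marketplaces.** The marketplace and the question studied here are due to OTT. Agarwal, Dahleh and Sarkar (2019) identified the replication problem and discounted the Shapley values of similar datasets. Han et al. (2022) characterized the semivalues that resist exact replication in submodular games. Semivalues are linear, so by Theorem 4 no balanced linear use of them gives our guarantee with nonzero payoffs. Falconer, Kazempour and Pinson (2023) obtain robustness to feature replication in regression markets through interventional conditioning.

Lee et al. (2025) protect group values against the repartitioning of a fixed dataset. Burnat and Davidson (2026) study a class of attacks close to ours. They show that exact Shapley payments are incompatible with unrestricted false-name-proofness. They recover it for attacks that preserve an evidence-based clustering, given a neutral division within clusters. Our rule departs from Shapley payments and needs only the gains of coalitions.

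**False names in cooperative games.** Yokoo et al. (2005) introduced anonymity-proof solutions, in a model where the mechanism sees the skills that agents declare. Aziz et al. (2011) study splitting in weighted voting games, and Knudsen and Østerdal (2012) study it for balanced and convex games. The neutrality of the Banzhaf value under two-way splits goes back to Lehrer (1988). Mazorra and Della Penna (2023) showed that $\tau/2^{\tau-1}$ is the largest fraction of a reward that can be shared among $\tau$ identical claimants without inviting false names. The upper bound in Theorem 3(b) is their halving argument.

**Techniques.** Comparing two players through $g(S+i)-g(S+j)$ underlies the differential marginality axiom of Casajus (2011). The representation of linear rules in the proof of Theorem 4 is a zero-sum form of the known description of linear, symmetric, efficient values (Ruiz, Valenciano and Zarzuelo 1998). Theorem 5 uses the hidden-bipartition method from value-query lower bounds (Feige, Mirrokni and Vondrák 2011).

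## 8 Future Work

Three questions remain open. *Tasks:* we assume that one identity submits the true task, and do not treat a buyer who only submits proxies for it. *Optimality:* Theorem 3(a) concerns comparison rules, and rules that compare a buyer with groups of sellers might collect more in some markets. *Performance:* Theorem 5 concerns general monotone gains, and efficient robust rules may exist for particular learners.

## References

- Agarwal, A.; Dahleh, M.; and Sarkar, T. 2019. A marketplace for data: An algorithmic solution. *ACM EC*.
- Aziz, H.; Bachrach, Y.; Elkind, E.; and Paterson, M. 2011. False-name manipulations in weighted voting games. *JAIR* 40.
- Burnat, F. A. D., and Davidson, B. I. 2026. Quotient semivalues for false-name-resistant data attribution. arXiv:2605.07663.
- Casajus, A. 2011. Differential marginality, van den Brink fairness, and the Shapley value. *Theory and Decision* 71.
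- Falconer, T.; Kazempour, J.; and Pinson, P. 2023. Towards replication-robust analytics markets. arXiv:2310.06000.
- Feige, U.; Mirrokni, V.; and Vondrák, J. 2011. Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40.
- Han, D.; Wooldridge, M.; Rogers, A.; Ohrimenko, O.; and Tschiatschek, S. 2022. Replication robust payoff allocation in submodular cooperative games. arXiv:2006.14583.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58.
- Knudsen, P. H., and Østerdal, L. P. 2012. Merging and splitting in cooperative games: Some (im)possibility results. *Int. J. Game Theory* 41.
- Lee, K., et al. 2025. Faithful group Shapley value.
- Lehrer, E. 1988. An axiomatization of the Banzhaf value. *Int. J. Game Theory* 17.
- Mazorra, B., and Della Penna, N. 2023. The cost of Sybils, credible commitments, and false-name proof mechanisms. arXiv:2301.12813.
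- Ohrimenko, O.; Tople, S.; and Tschiatschek, S. 2019. Collaborative machine learning markets with data-replication-robust payments. arXiv:1911.09052.
- Owen, G. 1972. Multilinear extensions of games. *Management Science* 18.
- Ruiz, L. M.; Valenciano, F.; and Zarzuelo, J. M. 1998. The family of least square values for transferable utility games. *Games Econ. Behav.* 24.
- Shapley, L. S. 1953. A value for n-person games. *Contributions to the Theory of Games II*.
- Yokoo, M.; Conitzer, V.; Sandholm, T.; Ohta, N.; and Iwasaki, A. 2005. Coalitional games in open anonymous environments. *AAAI*.

## Appendix A: Proof Details

This section contains the lemmas used for both market instantiations. For $h:2^U\to\mathbb R$ and $B\subseteq U$, define

$$(A_Bh)(S)=\sum_{R\subseteq B}\sigma_B(R)\,h(S\cup R),\qquad S\subseteq U\setminus B.$$

Applying $A_B$ for each block of $\Pi$ in turn gives $\mathbb E_{\nu_\Pi}h$.

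**Lemma 1.**

1. *$\Phi$ is nondecreasing, positively homogeneous and superadditive, and $\Phi(h+c)=\Phi(h)+c$ for constants $c$.*
2. *$\Phi$ satisfies (C1).*
3. *$\Phi(h)\le\Phi(A_Bh)$ for every $B\subseteq U$.*
4. *If $h\ge0$, then $\Phi(h)\ge(|U|+1)2^{-|U|}\,\mathbb E_{\sigma_U}h$. In particular, $\Phi(h)>0$ unless $h\equiv0$.*

*Proof.* Part 1 holds for any minimum of expectations.

For part 2, invariance under renaming is clear. Suppose $h(S)$ depends only on $S\cap V$ for some $V\subseteq U$. By the description through inclusion probabilities, the law of $S\cap V$ under $\nu_\Pi$ is $\nu_{\Pi'}$, where $\Pi'$ is the restriction of $\Pi$ to $V$. Every partition of $V$ is such a restriction, so the two minima agree.

Part 3 is trivial for $B=\emptyset$. Otherwise, $\Phi(A_Bh)$ is the minimum of $\mathbb E_{\nu_\Pi}h$ over those partitions that have $B$ as a block.

For part 4, we have $|B|+1\le2^{|B|}$ and $\prod_{B\in\Pi}\binom{|B|}{|S\cap B|}\le\binom{|U|}{|S|}$. Hence, for all $\Pi$ and $S$,

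$$\nu_\Pi(S)\ge2^{-|U|}\binom{|U|}{|S|}^{-1}=(|U|+1)2^{-|U|}\sigma_U(S).\qquad\square$$

**Lemma 2.** *Let $g$ be monotone on the subsets of a disjoint union $V\cup I\cup\{j\}$. Define*

$$h_r(T)=\bigl(g(T+r)-g(T+j)\bigr)^+\quad\text{for }r\in I,\ T\subseteq V\cup(I-r),$$

$$h(S)=\bigl(g(S\cup I)-g(S+j)\bigr)^+\quad\text{for }S\subseteq V.$$

*Then $\sum_{r\in I}\Phi(h_r)\le\Phi(h)$.*

*Proof.* Fix $S\subseteq V$ and an ordering $r_1,\dots,r_k$ of $I$. For $0\le s\le k$, put $R_s=\{r_1,\dots,r_s\}$ and

$$u_s=\max\{g(S\cup R_s),\,g(S+j)\}.$$

By monotonicity, the sequence $u_s$ is nondecreasing and $u_0=g(S+j)$. Also $g(S\cup R_s)\le u_s$ and $g((S\cup R_{s-1})+j)\ge u_{s-1}$. Therefore $h_{r_s}(S\cup R_{s-1})\le u_s-u_{s-1}$, and

$$\sum_{s=1}^kh_{r_s}(S\cup R_{s-1})\le u_k-u_0=h(S).$$

Now average over all orderings. The predecessors of $r$ have law $\sigma_{I-r}$, so $\sum_rA_{I-r}h_r\le h$ as functions on the subsets of $V$. Parts 3 and 1 of Lemma 1 give

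$$\sum_r\Phi(h_r)\le\sum_r\Phi(A_{I-r}h_r)\le\Phi\Bigl(\sum_rA_{I-r}h_r\Bigr)\le\Phi(h).\qquad\square$$

**Lemma 3.** *Rule (3) is admissible, and all its payments $P_{j\to i}$ are nonnegative.*

*Proof.* Nonnegativity and symmetry follow from Lemma 1. Each payment occurs in $\sum_it_i$ once with each sign, which gives balance. Lemma 2 with $g=g_j$, $V=\emptyset$ and $I=N-j$ gives

$$\sum_{i\ne j}P_{j\to i}\le\bigl(g_j(N-j)-g_j(j)\bigr)^+\le a_j.$$

Hence $t_j\ge-a_j$. $\square$

**Lemma 4.** *Consider an attack by $i$, with the inequality in (2) relaxed by $\varepsilon\ge0$. Let $P'$ be the payments under the attack, and let $j\in O$. Then:*

1. *$\sum_{r\in I}P'_{j\to r}\le P_{j\to i}+\varepsilon$.*
2. *$P'_{r\to j}\ge P_{i\to j}-\varepsilon$ for every $r$ that carries the task of $i$.*

*Proof.* For part 1, apply Lemma 2 to $g'_j$ with $V=O-j$. Then $\Phi(h_r)=P'_{j\to r}$. Since $g'_j$ refines $g_j$, every $S\subseteq V$ satisfies

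$$h(S)=\bigl(g'_j(S\cup I)-g_j(S+j)\bigr)^+\le D^+_{ij}(S)+\varepsilon.$$

Lemma 1 gives $\Phi(h)\le P_{j\to i}+\varepsilon$.

For part 2, let $S\subseteq O-j$ and $R\subseteq I-r$. By monotonicity and then refinement,

$$\begin{aligned}D'_{jr}(S\cup R)&=g'_r((S\cup R)+j)-g'_r((S\cup R)+r)\\&\ge g'_r(S+j)-g'_r(S\cup I)\\&\ge D_{ji}(S)-\varepsilon.\end{aligned}$$

Thus $(D'_{jr})^+(S\cup R)\ge D^+_{ji}(S)-\varepsilon$. The right side does not depend on $R$. By parts 1 and 2 of Lemma 1, its lower average is $P_{i\to j}-\varepsilon$, and the claim follows. $\square$

## Appendix B: Single Validation Task: Proof Details

**Proof of Theorem 1.** Admissibility is Lemma 3. Payments between the attacker's identities cancel, so

$$\sum_{r\in I}t'_r=\sum_{j\in O}\Bigl(\sum_{r\in I}P'_{j\to r}-\sum_{r\in I}P'_{r\to j}\Bigr).\tag{4}$$

In a single-task market all $k$ identities carry the task. By Lemma 4 with $\varepsilon=0$, the right side is at most $\sum_{j\in O}(P_{j\to i}-kP_{i\to j})$. This is the stated bound.

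Now suppose $D_{ij}\ge0$, and write $F(D)=\Phi(D^+)-\Phi((-D)^+)$. The function $F$ is nondecreasing and invariant under renaming, and $t_i=\sum_{l\ne i}F(D_{il})$. For $l\notin\{i,j\}$ and $T\subseteq N\setminus\{i,j,l\}$,

$$D_{il}(T)-D_{jl}(T)=D_{ij}(T)\ge0,\qquad D_{il}(T+j)-D_{jl}(T+i)=D_{ij}(T+l)\ge0.$$

So $D_{il}$ dominates $D_{jl}$ once $j$ is renamed to $i$ in its argument, and $F(D_{il})\ge F(D_{jl})$. It follows that

$$t_i-t_j\ge F(D_{ij})-F(D_{ji})=2\Phi(D_{ij}).$$

By part 4 of Lemma 1 this is nonnegative, and it is positive unless $D_{ij}\equiv0$. $\square$

We next recall two standard identities. Let $g$ be any gain, $U=N\setminus\{i,j\}$ and $D(S)=g(S+i)-g(S+j)$. Include parties independently with probability $p$. Conditioning on whether the other member of $\{i,j\}$ is present shows that the expected marginal contributions of $i$ and $j$ differ by $\mathbb E\,D(S)$. Integrating over $p$, or setting $p=1/2$, gives

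$$\mathrm{Sh}_i(g)-\mathrm{Sh}_j(g)=\mathbb E_{\sigma_U}D,\qquad\mathrm{Bz}_i(g)-\mathrm{Bz}_j(g)=2^{-|U|}\sum_{S\subseteq U}D(S).\tag{5}$$

**Proof of Proposition 2.** We first show that for supermodular $h$, merging two blocks of $\Pi$ does not decrease $\mathbb E_{\nu_\Pi}h$.

Let $K(p,q)$ be the expectation of $h$ given that the two blocks have inclusion probabilities $p$ and $q$. Then $\partial_p\partial_qK$ is a sum of expected second differences of $h$, so it is nonnegative. Hence

$$K(p,p)+K(q,q)\ge K(p,q)+K(q,p).$$

Averaging over independent uniform $p$ and $q$ gives $\mathbb E K(p,p)\ge\mathbb E K(p,q)$, as claimed. So for supermodular $h$, the minimum in $\Phi(h)$ is attained by the partition into singletons. For submodular $h$ the inequalities reverse, and it is attained by the partition with one block.

Now let $x_i\ge x_j$. Then $D_{ij}(S)=\eta(\sum_{l\in S}x_l)\ge0$, where $\eta(y)=\int_{x_j}^{x_i}f'(y+s)\,ds$. Thus $P_{i\to j}=0$ and $P_{j\to i}=\Phi(D_{ij})$. If $f'$ is convex, then $\eta$ is convex and $D_{ij}$ is supermodular. If $f'$ is concave, then $D_{ij}$ is submodular. In each case (5) identifies the net transfer, and summing the transfers gives the result. $\square$

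## Appendix C: Multiple Validation Tasks: Proof Details

**Proof of Theorem 2.** Admissibility is Lemma 3, and identity (4) holds in every market. Fix $j\in O$. By part 1 of Lemma 4, the first inner sum in (4) is at most $P_{j\to i}+\varepsilon$. At least one identity carries the task and all payments are nonnegative. By part 2, the second inner sum is therefore at least $P_{i\to j}-\varepsilon$.

Summing over the $M-1$ honest parties gives $\sum_rt'_r\le t_i+2(M-1)\varepsilon$. Robustness is the case $\varepsilon=0$. $\square$

## Appendix D: Limits of Robust Markets: Proof Details

Given a gain $g'$ on $O\cup I$, *merging $I$ into $i$* produces the gain with $g(S)=g'(S)$ and $g(S+i)=g'(S\cup I)$ for $S\subseteq O$. This gain is monotone, and $g'$ refines it.

Fix a symmetric robust rule and a number $z$ of parties without data. Let $y_{\tau,q}$ be the payoff of one holder in $H_{\tau,q}$. The three attacks listed in §3.1 give

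$$2y_{\tau+1,1}\le y_{\tau,1},\qquad2y_{\tau+1,\tau+1}\le y_{\tau,\tau},\qquad3y_{3,2}\le y_{1,1}.\tag{6}$$

**Proof of Theorem 3(a).** By (C2) and (C3), $\Psi(D)\le\Psi(D^+)$, and $\Psi(D)=0$ whenever $D\le0$. It suffices to prove $\Psi(h)\le\Phi(h)$ for $h\ge0$.

*Constants.* In $H_{1,1}$ with $z=1$, the party without data has payoff $-\Psi(1)$. Individual rationality gives $\Psi(1)\le1$. So $\Psi(c)\le c$ for all constants $c\ge0$.

*Averaging one block.* Let $h\ge0$ be defined on the subsets of a disjoint union $V\cup B$. We claim that

$$\Psi(h)\le\Psi(A_Bh).\tag{7}$$

Let $\tilde h$ be the average of $h$ over all permutations of $B$. By (C1) and (C3), $\Psi(h)\le\Psi(\tilde h)$. Write $\tilde h(S\cup R)=\eta(S,|R|)$ for $S\subseteq V$ and $R\subseteq B$, and put $k=|B|+1$. Then

$$A_Bh(S)=\frac1k\sum_{s=0}^{k-1}\eta(S,s).$$

Build a single-task market from $V$, a set $I$ of $k$ identities, and $z$ parties without data. Its gain is

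$$g'(S\cup R)=\gamma\Bigl(L|S|+\sum_{s=0}^{|R|-1}\eta(S,s)\Bigr),\qquad S\subseteq V,\ R\subseteq I.$$

The choice $L=k\max\eta$ makes $g'$ monotone. We fix $\gamma>0$, independently of $z$, so that $g'\le1$. This market is an attack on the one obtained by merging $I$ into $i$.

Let $j$ be one of the $z$ added parties. Up to renaming and irrelevant elements, $D'_{rj}=\gamma\tilde h$ for each $r\in I$, while $D_{ij}=\gamma kA_Bh$. The reverse advantages are nonpositive, so $j$ is paid nothing. By (C1), the transfers between the attacker and $V$ do not depend on $z$ in either market. Robustness therefore gives

$$z\gamma k\,\Psi(\tilde h)\le z\gamma k\,\Psi(A_Bh)+C$$

with $C$ independent of $z$. Letting $z\to\infty$ proves (7).

*Conclusion.* Given a partition $\Pi$, apply (7) to its blocks in turn and then use the bound for constants. This gives $\Psi(h)\le\mathbb E_{\nu_\Pi}h$. Taking the minimum over $\Pi$ completes the proof. $\square$

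**Proof of Theorem 3(b).** If $j$ is without data, then $D_{ij}\ge0$ and $\mathrm{Sh}_j(g_j)=0$. Part 4 of Lemma 1 with $|U|=M-2$, together with (5), gives $P_{j\to i}\ge\rho_M\mathrm{Sh}_i(g_j)$. These Shapley values sum to $g_j(N)-g_j(\emptyset)=a_j$. Party $j$ receives nothing because $D_{ji}\le0$. Hence $t_j\le-\rho_Ma_j$.

For the upper bound, take any admissible robust rule and $z=1$. Balance and individual rationality give $y_{1,1}\le1$, so (6) gives $y_{M-1,1}\le2^{-(M-2)}$. In $H_{M-1,1}$ the party without data has $a_j=1$ and $t_j=-(M-1)y_{M-1,1}\ge-\rho_M$. $\square$

**Proof of Theorem 4.** For $M=1$ the claim follows from balance, so let $M\ge2$.

*Representation.* Monotone gains have nonempty interior in $\mathbb R^{2^N}$, so symmetry and balance hold coefficient by coefficient. For $|T|=s$, the coefficient of $g(T)$ in $t_i$ is thus some $\alpha_s$ if $i\in T$, and some $\beta_s$ otherwise. Balance gives $\alpha_M=\beta_0=0$, and $s\alpha_s+(M-s)\beta_s=0$ for $0<s<M$.

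For $0<s<M$ put $w_{M-2}(s-1)=\alpha_s/(M-s)=-\beta_s/s$. Comparing coefficients gives

$$t_i=\sum_{j\ne i}\ \sum_{S\subseteq N\setminus\{i,j\}}w_{M-2}(|S|)\,D_{ij}(S).\tag{8}$$

*The weights are nonnegative.* Take an interior gain and a coalition $T\ne N$ containing $i$, and lower $g(T)$ slightly. This is an attack by $i$ with one identity. Hence $\alpha_{|T|}\ge0$.

*The total weight decays.* Let $Z_m=\sum_s\binom msw_m(s)$, and consider threshold markets with $z=m+1$. The advantage of one holder over another is zero. By (8), $y_{1,1}=zZ_m$.

In $H_{3,q}$, a holder's advantage over a party without data is the indicator that exactly $q-1$ of the other two holders are present. These indicators sum to one over $q=1,2,3$. Using (6),

$$zZ_{m+2}=y_{3,1}+y_{3,2}+y_{3,3}\le\Bigl(\frac14+\frac13+\frac14\Bigr)y_{1,1}=\frac56\,zZ_m.$$

So $Z_m$ tends to zero exponentially.

*No party pays.* In any market, let party $i$ add $k-1$ identities without data. In (8), the terms between its identities cancel, and all advantages lie in $[-1,1]$. Robustness gives

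$$t_i\ge\sum_{r\in I}t'_r\ge-k(M-1)Z_{M+k-3}.$$

Letting $k\to\infty$ shows that $t_i\ge0$ for every $i$. By balance, $t=0$. $\square$

**Proof of Proposition 1.** The case $M=1$ is trivial. Next let $N=\{j,l\}$, and write $g=g_j$, so that $g(l)\le g(j)$.

Let $j$ use a set $I$ of $k\ge2$ identities. All but one of them submit the zero task. The remaining identity $r$ has the gain on $I+l$ given by

$$g'_r(T)=\begin{cases}g(\emptyset)&|T|=0,\\ g(l)&1\le|T|\le k-1,\\ g(j)&|T|=k,\\ g(N)&|T|=k+1.\end{cases}$$

This gain is monotone and refines $g$. The $k$ participants other than $r$ are interchangeable, so they have a common payoff $y$. Balance and individual rationality give $ky=-t'_r\le1$. The attacker's total payoff is $-t'_l=-y\ge-1/k$. By robustness $t_j\ge-1/k$ for all $k$, so $t_l=-t_j\le0$.

For general $N$, merge $N-j$ into one party $l$ with the zero task. The original market is an attack by $l$ on this two-party market. Hence the payoffs of $N-j$ sum to at most zero. Each is nonnegative by individual rationality, so all vanish. Balance then gives $t_j=0$. $\square$

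**Proof of Theorem 5.** Let $W$ be the set of small parties, and let $I$ be a uniformly random $n$-element subset of $W$. For a coalition $S$, let $x=|S\cap(W\setminus I)|$ and $y=|S\cap I|$, and let $\ell$ be the number of large parties in $S$. Then $g(S)=(2d\ell+x+y)/(4n)$.

Writing $\operatorname{med}$ for the median of three numbers, define

$$\lambda(x)=\operatorname{med}(0,\ x-d,\ n-2d),\qquad g^I(S)=\frac{2d\ell+x+\operatorname{med}\bigl(\lambda(x),\,y,\,\lambda(x)+2d\bigr)}{4n}.$$

The median is nondecreasing in each argument, and $0\le\lambda(x)\le n-2d$. So $g^I$ is a monotone gain with values in $[0,1]$.

*The set $I$ earns little under $g^I$.* The median in $g^I$ equals $\lambda(x)$ at $y=0$ and $\lambda(x)+2d$ at $y=n$. Merging $I$ therefore produces a party that is interchangeable with the $m$ large parties. By balance and individual rationality, these $m+1$ parties together earn at most $M$. Symmetry and robustness give

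$$\sum_{r\in I}t_r(g^I)\le\frac{M}{m+1}.\tag{9}$$

*The two gains are hard to distinguish.* If $|x-y|\le d$, then

$$\lambda(x)\le\max(0,x-d)\le y\le\min(x+d,n)\le\lambda(x)+2d,$$

and so $g^I(S)=g(S)$.

For fixed $S$, the number $y$ counts marked elements in a sample of size $n$ drawn without replacement, and $y-x=2(y-\mathbb Ey)$. Hoeffding's (1963) inequality for such samples states that $\Pr[|y-\mathbb Ey|\ge s]\le2e^{-2s^2/n}$. Taking $s=d/2$,

$$\Pr\bigl[g^I(S)\ne g(S)\bigr]\le2e^{-d^2/(2n)}=2e^{-M/(16m^2)}.$$

Fix the algorithm's random bits. Its queries on input $g$ do not depend on $I$. By a union bound, its runs on $g$ and $g^I$ coincide except with probability at most $\delta=2Qe^{-M/(16m^2)}$.

In every output, the total payoff of $I$ lies in $[-M,M]$. Under $g$ its expectation is $nc$. Together with (9), this gives

$$nc\le\frac{M}{m+1}+2M\delta.$$

Dividing by $n=M/8$ proves the theorem. $\square$
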